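# Exact Worst-Case Residual Exponents of a Viscosity Scheme for Equilibrium Problems and Infinitely Many Strict Pseudocontractions under Power-Law Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity scheme of Che, Li, and Pan for an equilibrium problem and infinitely many $k_i$-strict pseudocontractions with a common solution in a Hilbert space. Let the viscosity weights decay like $n^{-a}$, $0<a\le1$, and let the other controls stay away from their degenerate values. Suppose that the resolvent parameter and the inner relaxation change by at most $n^{-l}$ per step, and the outer relaxation by at most $n^{-q}$. Put
$$\gamma=\min\{a,\ \max\{l/2,\,l-a/2\},\ \max\{q,\,a/2\}\}.$$
We prove that the worst-case residual of the composite step has exact order $n^{-\gamma}$, and that the residuals of the individual constraints are $O(n^{-\gamma/2})$. The second bound is attained, including its dependence on the weights of the $W$-mapping, except that our examples lose a factor $\log n$ when the last term of the minimum is strictly the smallest. If $a=1$, $l>1$, and $q>1/2$, the upper bounds require a sufficiently large coefficient in the viscosity weights.

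## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem for a bifunction $F:C\times C\to\mathbb R$ asks for a point of
$$\mathrm{EP}(F)=\{z\in C: F(z,y)\ge0\ \ \forall y\in C\}.\tag{1.1}$$
A mapping $S_i:C\to C$ is a $k_i$-strict pseudocontraction, $0\le k_i<1$, if
$$\|S_ix-S_iy\|^2\le\|x-y\|^2+k_i\|(I-S_i)x-(I-S_i)y\|^2,\quad\forall x,y\in C.\tag{1.2}$$
We assume that $\Omega=\mathrm{EP}(F)\cap\bigcap_{i\ge1}\mathrm{Fix}(S_i)$ is nonempty.

In 2007, S. Takahashi and W. Takahashi [1] approximated points of $\Omega$, for one nonexpansive mapping, by a viscosity method. Che, Li, and Pan [2] adapted the mappings $W_n$ of Shimoji and Takahashi [3] to strict pseudocontractions and studied the scheme
$$\begin{gathered}F(u_n,y)+\frac1{\lambda_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_n=\delta_nu_n+(1-\delta_n)W_nu_n,\\ x_{n+1}=\alpha_nrf(x_n)+\beta_nx_n+((1-\beta_n)I-\mu\alpha_nB)y_n,\end{gathered}\tag{1.3}$$
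where $f$ is a contraction and $B$ is Lipschitzian and strongly monotone. Their strong convergence theorem assumes
$$|\delta_{n+1}-\delta_n|\to0,\qquad|\lambda_{n+1}-\lambda_n|\to0,\tag{1.4}$$
and does not restrict the increments of $\beta_n$. It gives no rate. Their numerical example, with $\alpha_n=1/n$, decays like $n^{-9/10}$.

For one nonexpansive mapping, Sabach and Shtern [4] obtained the residual rate $O(1/n)$, and Lieder [5] found the exact constant for Halpern's iteration. Leuştean and Pinto [6] obtained $O(n^{-1/2})$ for the individual residuals of an alternating scheme with two mappings. Cheval and Leuştean [7] proved the rate $O(1/n)$ for
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\lambda_n}x_n,\tag{1.5}$$
where $J_\lambda$ is a resolvent, $\alpha_n=2/(n+2)$, and $\lambda_n=(n+2)/(n+1)$. Here the increments of $\lambda_n$ have order $n^{-2}$. For increments of order $n^{-l}$, their recursion produces a term of order $n^{-l}/\alpha_n$.

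Further upper bounds of this kind appear in [8, 9], and Dinis and Pinto [10] give metastable bounds when the increments are unrestricted. Recently, Sulaver [11] proved convergence of a related $W$-mapping scheme without conditions on increments, with rates under an error bound. Thresholds on the size of vanishing resolvent parameters are given in [12].

These results lead us to ask what (1.3) guarantees without an error bound, and what is gained by making (1.4) quantitative. We answer this for power-law controls, with the two qualifications stated in the abstract. If the increments of $\beta_n$ are unrestricted, as in [2], the exponent for the individual residuals is $\min\{a,l\}/4$. The best exponent, $a/2$, needs precisely $l\ge3a/2$ and $q\ge a$. We know of no earlier published lower bounds for these residuals in terms of the increments of the controls.

Several ingredients have precedents. Lemma 2.4 adapts [11, Theorem 3.1]. Steps 3 and 4 of the proof of Theorem 3.1 develop the inexact Mann viewpoint of [13] and the recursion of [4, 7], respectively. Shifts are standard examples of slow asymptotic regularity [14], rotation through successive planes occurs in Hundal's example [15], and an oscillating Tikhonov parameter is used in a counterexample in [16].

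## 2. Preliminaries

The bifunction is subject to the usual conditions:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

As in [2], $f:H\to H$ is a $\beta$-contraction, $B:H\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone, and
$$0<\mu<\frac{2\eta}{k^2},\qquad\tau=\frac{\mu(2\eta-\mu k^2)}2,\qquad r>0,\qquad\varkappa:=\tau-r\beta>0.$$

**Lemma 2.1** (see [17]). *For $\lambda>0$ and $x\in H$ there is exactly one $u=J_\lambda x\in C$ with $F(u,y)+\lambda^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $J_\lambda$ is firmly nonexpansive, and $\mathrm{Fix}(J_\lambda)=\mathrm{EP}(F)$.*

If $u=J_{\lambda'}x$, then $u=J_\lambda(u+(\lambda/\lambda')(x-u))$. Hence
$$\|J_\lambda x-J_{\lambda'}x\|\le|1-\lambda/\lambda'|\,\|x-J_{\lambda'}x\|.\tag{2.1}$$

**Lemma 2.2** (see [18]). *$S_i$ satisfies (1.2) if and only if $\widehat S_i=k_iI+(1-k_i)S_i$ is nonexpansive.*

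**Lemma 2.3** (see [2, (3.1)]). *For $0\le t\le1$, the mapping $I-t\mu B$ is $(1-t\tau)$-Lipschitzian.*

Let $0<\tau_i\le b<1$, $\sigma_i\in[k_i,1)$, and $S_i'=\sigma_iI+(1-\sigma_i)S_i$. The mappings in (1.3) are
$$U_{n,n+1}=I,\qquad U_{n,j}=\tau_jS_j'U_{n,j+1}+(1-\tau_j)I,\qquad W_n=U_{n,1}.\tag{2.2}$$
They are nonexpansive and fix $\Omega$ pointwise. We set
$$\rho_i=\frac{1-\sigma_i}{1-k_i}\in(0,1],\qquad w_i=\tau_1\cdots\tau_i\,\rho_i,\tag{2.3}$$
so that $S_i'=(1-\rho_i)I+\rho_i\widehat S_i$.

**Lemma 2.4.** *For $u\in C$, $p\in\Omega$, and $i\le n$, we have $\|W_{n+1}u-W_nu\|\le2b^n\|u-p\|$ and*
$$(1-b)w_i(1-k_i)^2\|u-S_iu\|^2\le4\left(\|u-p\|^2-\|W_nu-p\|^2\right).\tag{2.4}$$

*Proof.* The first bound follows from $\|W_{n+1}u-W_nu\|\le b^n\|U_{n+1,n+1}u-u\|$.

Put $v_j=U_{n,j}u$ and $\Delta_j=\|u-p\|^2-\|v_j-p\|^2\ge0$. The identity for the squared norm of a convex combination gives
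$$\Delta_j\ge\tau_j\Delta_{j+1}+\tau_j(1-\tau_j)\|u-S_j'v_{j+1}\|^2\ge\tau_j\Delta_{j+1}+(1-b)\|u-v_j\|^2.$$
Also, $v_i=(1-\tau_i)u+\tau_i(1-\rho_i)v_{i+1}+\tau_i\rho_i\widehat S_iv_{i+1}$, and these three points lie within $\|u-p\|$ of $p$. Hence $\Delta_i\ge(1-b)\tau_i\rho_i\|u-\widehat S_iv_{i+1}\|^2$. Consequently,
$$\Delta_1\ge(1-b)w_i\max\{\|u-\widehat S_iv_{i+1}\|^2,\|u-v_{i+1}\|^2\}.$$
Finally, $(1-k_i)\|u-S_iu\|=\|u-\widehat S_iu\|\le\|u-\widehat S_iv_{i+1}\|+\|v_{i+1}-u\|$. □

Fix $\varepsilon\in(0,1/4]$, $\bar\alpha>0$, $a\in(0,1]$, and $l,q\ge0$. We call the controls *admissible* if, for all $n\ge1$,

(C1) $\alpha_n=\min\{\varepsilon,\bar\alpha n^{-a}\}$;

(C2) $\beta_n,\delta_n\in[\varepsilon,1-\varepsilon]$ and $\lambda_n\ge\varepsilon$;

(C3) $|\delta_{n+1}-\delta_n|+|\lambda_{n+1}-\lambda_n|\le n^{-l}$ and $|\beta_{n+1}-\beta_n|\le n^{-q}$.

We write $s_n=1-\beta_n$ and $t_+=\max\{t,0\}$. The symbol $\lesssim$ denotes inequality up to a constant factor.

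A problem is *normalized* if $C=H$, $B=I$, $r=\mu=1$, $f\equiv x_1$, $\|x_1\|=1$, and $0\in\Omega$. For such a problem,
$$x_{n+1}=\beta_nx_n+(s_n-\alpha_n)y_n+\alpha_nx_1,\qquad\|x_n\|\le1.\tag{2.5}$$

Our examples are built from *linear systems*. Such a system consists of a Hilbert space $H_0$, a unit vector $x_*$, bounded skew-adjoint operators $A,A'$, and vectors $\bar x_{N'},\dots,\bar x_N$ with $\|\bar x_{N'}\|\le1$ and
$$\begin{gathered}\bar x_{n+1}=\beta_n\bar x_n+(s_n-\alpha_n)\bar G_n\bar x_n+\alpha_nx_*,\\ \bar G_n=(I-(1-\delta_n)w_1E)(I+\lambda_nA)^{-1},\qquad E=I-(I+A')^{-1}.\end{gathered}\tag{2.6}$$
Here we always require $\beta_n,\delta_n\in[1/4,3/4]$ and $\lambda_n\in[1,2]$ for all $n\ge1$. We put $\bar u_n=(I+\lambda_nA)^{-1}\bar x_n$.

The next lemma produces a large residual from a linear orbit that ends in a half-space it has rarely visited.

**Lemma 2.5.** *Let $\alpha_N\le1/8$. Suppose that a linear system, a unit vector $e$, and numbers $h_0\ge0$, $h>0$, $m\ge1$ satisfy*
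$$\langle e,\bar u_N\rangle\ge h_0+h,\qquad\sum_{n=N'}^{N-1}(1-\alpha_N)^{N-1-n}\big(\langle e,\bar u_n\rangle-h_0\big)_+\le mh,\tag{2.7}$$
$$\prod_{n=N'}^{N-1}(1-\alpha_n)\le\frac h8.\tag{2.8}$$
*Then, for every $i\ge1$, there is a normalized problem in $H_0\oplus\mathbb R$ with*
$$\|u_N-S_iu_N\|\ge\frac h{8(1-k_i)}\min\{1,(w_im)^{-1/2}\}.\tag{2.9}$$
*If $i=1$, then $\|u_N-W_Nu_N\|$ and $\|x_{N+1}-u_{N+1}\|$ are both at least $w_1h/(256\sqrt m)$.*

*Proof.* Let $\Pi$ be the projection onto $H_0$, let $x_1=(x_*,0)$, and define
$$F((x,\xi),(y,\xi'))=\langle Ax,y-x\rangle+|\xi'|-|\xi|.\tag{2.10}$$
Conditions (A1)–(A4) hold. Substitution in Lemma 2.1 shows that
$$J_{\lambda_n}(x,\xi)=((I+\lambda_nA)^{-1}x,\,0)\quad\text{if }|\xi|\le1.\tag{2.11}$$

Put $\nu=\frac12\min\{1,(w_im)^{-1/2}\}$. Let $P$ be the metric projection onto the half-space $\{(x,\xi):\nu(\langle e,x\rangle-h_0)+\sqrt{1-\nu^2}\,\xi\le0\}$, which contains $0$. Then
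$$(I-P)(u,0)=\nu(\langle e,u\rangle-h_0)_+\big(\nu e,\sqrt{1-\nu^2}\big).\tag{2.12}$$
With $\widetilde E=E\oplus0$, define $S_j$ through
$$\widehat S_j=I-\mathbf 1_{\{j=1\}}\widetilde E-\mathbf 1_{\{j=i\}}(I-P).$$
Both $I-2\widetilde E$ and $2P-I$ are nonexpansive. Hence each $\widehat S_j$ is nonexpansive, and $S_j$ is a $k_j$-strict pseudocontraction. Clearly $0\in\Omega$. From (2.2),
$$W_n=I-w_1\widetilde E-w_iV_n(I-P),\tag{2.13}$$
where $V_n=0$ if $n<i$, $V_n=I$ if $i=1$, and $V_n=S_1'$ otherwise. In each case $V_n$ is linear, commutes with $\Pi$, and has norm at most $1$.

Consider the $(1-\alpha_n)$-Lipschitzian mapping
$$\Psi_nx=\beta_nx+(s_n-\alpha_n)\Pi(\delta_nI+(1-\delta_n)W_n)J_{\lambda_n}(x,0)+\alpha_nx_*.$$
By (2.5) and (2.11), $\Pi x_{n+1}=\Psi_n\Pi x_n$. By (2.12) and (2.13),
$$\|\Psi_n\bar x_n-\bar x_{n+1}\|\le w_i\nu^2(\langle e,\bar u_n\rangle-h_0)_+.$$
Since $\alpha_n$ is nonincreasing, (2.7) and (2.8) give
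$$\|\Pi x_N-\bar x_N\|\le h/4+w_i\nu^2mh\le h/2.$$
Thus $\langle e,\Pi u_N\rangle\ge h_0+h/2$. The last coordinate of $u_N-\widehat S_iu_N$ is therefore at least $\nu h/4$, which proves (2.9).

Let $i=1$. The last coordinate of $u_N-W_Nu_N$ is at least $w_1h/(8\sqrt m)$. The last coordinates of all $x_n,y_n$ are nonpositive, and those of all $u_n$ vanish. Since $(s_N-\alpha_N)(1-\delta_N)\ge1/32$, the remaining bound follows from (2.5). □

The last lemma shows that either $\delta_n$ or $\lambda_n$ can steer a linear system. For bounded skew-adjoint operators $K_0,K_1$ on $H_0$, write
$$K_\theta=(1-\theta)K_0+\theta K_1,\qquad[z]=\max_{j,j'\in\{0,1\}}\|K_jK_{j'}z\|.$$

**Lemma 2.6.** *There is $\mathcal E_0>0$, depending only on $\varepsilon,\bar\alpha,a,w_1$, with the following property. Let $N'\le N/2$ and $m'\le T\le N/2$ be positive integers. Let $\theta_0,\dots,\theta_T\in[0,1]$ satisfy $\theta_0=0$ and $|\theta_{t+1}-\theta_t|\le N^{-l}$. Let $z_0,\dots,z_T$ be unit vectors such that $K_0z_0=0$,*
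$$\langle z_T,z_t\rangle\le\tfrac12\quad(0\le t\le T-m'),\tag{2.14}$$
$$\mathcal E:=N^a[z_0]+TN^{-a}+\sum_{t=0}^T[z_t]+\sum_{t=0}^{T-1}\|z_{t+1}-\exp(-K_{\theta_t})z_t\|\le\mathcal E_0.\tag{2.15}$$
*Then some linear system with admissible controls satisfies (2.7) with $h=1/4$ and $m=2m'$. Moreover, $\beta_n\equiv1/2$, and either one of $\{\lambda_n\}$, $\{\delta_n\}$ may be required to be constant.*

*Proof.* For $n\le N$ put $t=(n-N+T)_+$, $z^n=z_t$, and $\theta^n=\theta_t$. For $n>N$ put $\theta^n=\theta_T$. Make one of the choices
$$\begin{aligned}&\lambda_n=1,&&\delta_n=\tfrac34-\tfrac12\theta^n,&&A=3K_0-K_1,&&w_1A'=4(K_1-K_0);\\&\lambda_n=1+\theta^n,&&\delta_n=\tfrac12,&&A=2(K_1-K_0),&&w_1A'=8K_0-4K_1.\end{aligned}$$
Both are admissible, and both give $\lambda_nA+(1-\delta_n)w_1A'=2K_{\theta^n}$.

For skew-adjoint $X$ we have $(I+X)^{-1}=I-X+(I+X)^{-1}X^2$ and $\|(I+X)^{-1}\|\le1$. Hence
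$$\|\bar G_nz-z+2K_{\theta^n}z\|\le4\|A^2z\|+2\|A'Az\|+\|A'^2z\|\lesssim[z].$$
Also $\|\exp(-K_\theta)z-z+K_\theta z\|\le[z]$.

Take $\bar x_{N'}=x_*=z_0$, and substitute $z^n$ for $\bar x_n$ in (2.6). For $n<N-T$ the error is $O([z_0])$, because $K_0z_0=0$. For $n=N-T+t$ with $0\le t<T$, it is at most
$$O([z_t])+2\alpha_n+\|z_{t+1}-\exp(-K_{\theta_t})z_t\|.$$
The recursion contracts by the factor $1-\alpha_n\le1-\alpha_N$. Errors of the first kind therefore accumulate to $O([z_0]/\alpha_N)$, and $\|\bar x_n-z^n\|\lesssim\mathcal E$ for $N'\le n\le N$.

Since $\|Az^n\|^2\le\|A^2z^n\|\lesssim\mathcal E$, we obtain
$$\|\bar u_n-z^n\|\le\|\bar x_n-z^n\|+2\|Az^n\|\le\tfrac18$$
when $\mathcal E_0$ is small. Take $e=z_T$ and $h_0=5/8$. Then $\langle e,\bar u_N\rangle\ge7/8$. The positive parts in (2.7) vanish for $n\le N-m'$ and never exceed $1/2$. □

## 3. Main Results

Define
$$\gamma_0=\begin{cases}l/2,&0\le l\le a,\\ l-a/2,&a\le l\le3a/2,\\ a,&l\ge3a/2,\end{cases}\qquad\gamma=\min\{\gamma_0,\max\{q,a/2\}\}.\tag{3.1}$$

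**Theorem 3.1.** *Let $\{x_n\}$ be generated by (1.3), with data as in Section 2 and admissible controls. If $a=1$, $l>1$, and $q>1/2$, assume also that $\varkappa\bar\alpha>1$. For $p\in\Omega$ put $R=\max\{\|x_1-p\|,\|rf(p)-\mu Bp\|/\varkappa\}$. Then, for all $n,i\ge1$,*
$$\|x_n-y_n\|\le C_0Rn^{-\gamma},\tag{3.2}$$
$$\|x_n-u_n\|+\|u_n-W_nu_n\|\le C_0Rn^{-\gamma/2},\tag{3.3}$$
$$\|u_n-S_iu_n\|\le\frac{C_0R}{1-k_i}\min\{1,(w_in^\gamma)^{-1/2}\},\tag{3.4}$$
*where $C_0$ depends only on $\varepsilon,\bar\alpha,a,l,q,b,k,\eta,\mu,r,\beta$. If $x_n$ converges strongly to a point of $\Omega$, the left sides of (3.3) and, for fixed $i$, of (3.4) are $o(n^{-\gamma/2})$.*

*Proof.* If $R=0$, all iterates equal $p$. Otherwise we divide the inner product and $F$ by $R^2$, and so assume $R=1$. Put
$$G_n=(\delta_nI+(1-\delta_n)W_n)J_{\lambda_n},\qquad v_n=x_n-y_n,\qquad g_n=rf(x_n)-\mu By_n,$$
$$Q_nx=G_nx+\frac{\alpha_n}{s_n}(rf(x)-\mu BG_nx),\qquad d_n=\|x_n-u_n\|+\|u_n-W_nu_n\|.$$
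Then $\|v_n\|\le d_n$ and
$$x_{n+1}=x_n-s_nv_n+\alpha_ng_n=\beta_nx_n+s_nQ_nx_n.\tag{3.5}$$
The mapping $G_n$ is nonexpansive. By Lemma 2.3, $Q_n$ is $(1-\varkappa\alpha_n/s_n)$-Lipschitzian. The argument has five steps.

*Step 1. Boundedness and descent.* By (3.5), $\|x_{n+1}-p\|\le(1-\varkappa\alpha_n)\|x_n-p\|+\varkappa\alpha_n$. Hence $X_n:=\|x_n-p\|^2\le1$ and $\|g_n\|\lesssim1$. Firm nonexpansiveness of $J_{\lambda_n}$ gives
$$\begin{aligned}&\|x_n-u_n\|^2+\delta_n(1-\delta_n)\|u_n-W_nu_n\|^2+(1-\delta_n)\big(\|u_n-p\|^2-\|W_nu_n-p\|^2\big)\\&\qquad\le\|x_n-p\|^2-\|y_n-p\|^2\le2\|x_n-p\|\,\|v_n\|.\end{aligned}\tag{3.6}$$
Furthermore, $X_{n+1}\le\beta_nX_n+s_n\|y_n-p\|^2+2\alpha_n\|g_n\|$. Thus, for some constants $C_1,C_2$,
$$d_n^2\le C_1(X_n-X_{n+1})+C_2\alpha_n.\tag{3.7}$$

*Step 2. The change of the operator.* Let $e_n=\|G_{n+1}x_{n+1}-G_nx_{n+1}\|$. By (2.1) and Lemma 2.4,
$$\begin{aligned}e_n&\le|\delta_{n+1}-\delta_n|\,\|u_{n+1}-W_{n+1}u_{n+1}\|+2b^n+\Big|1-\frac{\lambda_n}{\lambda_{n+1}}\Big|\,\|x_{n+1}-u_{n+1}\|\\&\lesssim n^{-l}d_{n+1}+b^n.\end{aligned}\tag{3.8}$$
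The gain over the usual recursion comes from keeping the factor $d_{n+1}$ and controlling it by (3.7).

*Step 3. We show that $\|v_n\|^2\lesssim n^{-a}+n^{-l}$.* Let $v'=x_{n+1}-G_nx_{n+1}$ and $h=v'-v_n$. Nonexpansiveness of $G_n$ gives $\|h\|^2\le2\langle h,x_{n+1}-x_n\rangle$. By (3.5),
$$s_n(\|v'\|^2-\|v_n\|^2)=2s_n\langle h,v_n\rangle+s_n\|h\|^2\le2\alpha_n\langle h,g_n\rangle-\beta_n\|h\|^2\le\frac{\alpha_n^2\|g_n\|^2}{\beta_n}.$$
Also $\|v_{n+1}\|^2\le\|v'\|^2+2e_n\|v_{n+1}\|$. Since $b^n\lesssim\alpha_n^2$, (3.8) yields
$$\|v_{n+1}\|^2\le\|v_n\|^2+C_3\big(\alpha_n^2+n^{-l}d_{n+1}^2\big).\tag{3.9}$$
By (3.7), the sum of $d_j^2$ over $n-n^a/2\le j\le n$ is $O(1)$. So $\|v_j\|^2\lesssim n^{-a}$ for some such $j$. Summing (3.9) from this $j$ to $n-1$ proves the claim. This is (3.2) if $l\le a$ or $q\le a/2$.

*Step 4. We prove (3.2) for $l>a$ and $q>a/2$.* Now $\gamma=\min\{a,l-a/2,q\}$. Put $\zeta_n=\|x_n-Q_nx_n\|$. From (3.5),
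$$\|x_{n+1}-Q_nx_{n+1}\|\le\beta_n\zeta_n+(1-\varkappa\alpha_n/s_n)s_n\zeta_n=(1-\varkappa\alpha_n)\zeta_n.$$
By Lemma 2.3 and (C3),
$$\|Q_{n+1}x_{n+1}-Q_nx_{n+1}\|\le e_n+\Big|\frac{\alpha_{n+1}}{s_{n+1}}-\frac{\alpha_n}{s_n}\Big|\,\|g_{n+1}\|\lesssim e_n+\alpha_n(n^{-1}+n^{-q}).$$
Moreover, $n^{-l}d_{n+1}\le n^{-\gamma}(n^{-a}+d_{n+1}^2)$. Therefore
$$\zeta_{n+1}\le(1-\varkappa\alpha_n)\zeta_n+C_4n^{-\gamma}(\alpha_n+d_{n+1}^2).\tag{3.10}$$

Since $a<1$ or $\varkappa\bar\alpha>1$, there is $c_1\in(0,1)$ with $(1+1/n)^\gamma(1-\varkappa\alpha_n)\le1-c_1\alpha_n$ for large $n$. Multiply (3.10) by $(n+1)^\gamma$ and apply (3.7). The numbers $Z_n=n^\gamma\zeta_n+2C_1C_4X_{n+1}$ then satisfy
$$Z_{n+1}\le(1-c_1\alpha_n)Z_n+C_5\alpha_n$$
for large $n$. Hence $Z_n\lesssim1$, and $\|v_n\|\le\zeta_n+\alpha_n\|g_n\|/s_n\lesssim n^{-\gamma}$.

*Step 5. The individual residuals.* Inequalities (3.2) and (3.6) give (3.3). Together with Lemma 2.4 and the bound $\|u_n-\widehat S_iu_n\|\le2$, they give (3.4) for $i\le n$. For $i>n$ the latter bound suffices, since $w_in^\gamma\le b^nn\lesssim1$. For the last assertion, apply (3.6) with $p$ replaced by the limit of $x_n$. □

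We next prove the lower bounds. Put $\Lambda_N=1$ if $\gamma=\gamma_0$, and $\Lambda_N=\log N$ if $\gamma<\gamma_0$.

**Theorem 3.2.** *Fix $\varepsilon,\bar\alpha,a,l,q$ and $\{k_i\},\{\sigma_i\},\{\tau_i\}$ as in Section 2. There are $c>0$ and $N_0$, depending only on $\varepsilon,\bar\alpha,a,l,q,w_1$, such that for all $N\ge N_0$ and $i\ge1$, each of the following holds for some normalized problem and some admissible controls:*
$$\|x_N-y_N\|\ge cN^{-\gamma},\tag{3.11}$$
$$\min\{\|x_{N+1}-u_{N+1}\|,\|u_N-W_Nu_N\|\}\ge\frac c{\Lambda_N}N^{-\gamma/2},\tag{3.12}$$
$$\|u_N-S_iu_N\|\ge\frac c{(1-k_i)\Lambda_N}\min\{1,(w_iN^\gamma)^{-1/2}\}.\tag{3.13}$$
*At most one of $\{\beta_n\},\{\delta_n\},\{\lambda_n\}$ is nonconstant. If $\gamma=\gamma_0$, it may be chosen as either $\{\delta_n\}$ or $\{\lambda_n\}$. Otherwise it is $\{\beta_n\}$.*

*Proof.* Fix $\vartheta\in(0,1)$, with $a\vartheta>\gamma$ if $\gamma<a$, and put $N'=\lceil N^\vartheta\rceil$. For large $N$, the product in (2.8) is at most $(N'/N)^{\bar\alpha}=o(1/\log N)$. By Lemma 2.5, (3.12) and (3.13) follow once we find a linear system satisfying (2.7) with
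$$h\gtrsim1/\Lambda_N,\qquad m\lesssim N^\gamma.\tag{3.14}$$

Below, $\Gamma$ is a large integer, fixed before $N\to\infty$. The constants in the error estimates do not depend on $\Gamma$, while those in (3.14) may. Steps 1–3 treat $\gamma=\gamma_0$, Step 4 treats $\gamma<\gamma_0$, and Step 5 proves (3.11).

*Step 1. The case $l\ge3a/2$.* Take $H_0=\mathbb R$, $A=A'=0$, $\bar x_n=x_*=e=1$, $\beta_n=\delta_n=1/2$, and $\lambda_n=1$. Then (2.7) holds with $h_0=0$, $h=1$, and $m=1/\alpha_N$.

*Step 2. The case $a\le l<3a/2$.* Regard $\mathcal H=L^2([-1,1];\mathbb C)$ as a real Hilbert space. For $L\ge1$ let $(D_0g)(\xi)=\mathrm i\xi g(\xi)/L$, and let $e_0$ be the constant function $2^{-1/2}$. Then $D_0$ is skew-adjoint, $\|D_0\|=1/L$, and
$$|\langle\exp(-XD_0)e_0,e_0\rangle|=\Big|\frac{\sin(X/L)}{X/L}\Big|\le\frac12\quad\text{for }X\ge2L.\tag{3.15}$$
Choose
$$K_0=0,\quad K_1=D_0,\quad L=\Gamma N^{a/2},\quad T=\lfloor N^a/\Gamma\rfloor,\quad\theta_t=tN^{-l},$$
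and put $z_0=e_0$, $z_{t+1}=\exp(-\theta_tD_0)z_t$. Since $[z_t]\le L^{-2}$, we have $\mathcal E=O(1/\Gamma)$.

Let $m'=\lceil4LN^l/T\rceil$. This has order $N^{l-a/2}$, so $m'\le T/2$ for large $N$. Then
$$\sum_{t=T-m'}^{T-1}\theta_t\ge\tfrac12m'TN^{-l}\ge2L,$$
and (3.15) gives (2.14). Lemma 2.6 yields (3.14).

*Step 3. The case $l<a$.* We again use $D_0$, but with a smaller $L$. An orbit waiting at $e_0$ would now be damped long before time $N$. We therefore let it wait in an almost stationary direction, and bring it to $e_0$ through rotations of increasing speed.

Put
$$M=\lceil N^l\rceil,\quad L=\Gamma^2\sqrt M,\quad m'=\lceil2L\rceil,\quad T_j=2^j\Gamma^3M,\quad\omega_j=\frac\pi{2T_j}.$$
Fix $a'$ with $\max\{l,a/2\}<a'<a$. For large $N$ there is an even $j_*\ge4$ with $N^{a'}\le T_{j_*}\le4N^{a'}$. Let $H_0=\mathcal H\oplus\mathbb R^{j_*}$, let $e_1,\dots,e_{j_*}$ be the standard basis of the second summand, and extend $D_0$ by zero. Define
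$$D_jx=\omega_j(\langle x,e_{j-1}\rangle e_j-\langle x,e_j\rangle e_{j-1})\quad(1\le j\le j_*),$$
$$K_0=D_1+D_3+\dots+D_{j_*-1},\qquad K_1=D_0+D_2+\dots+D_{j_*}.$$
In each sum the terms act on mutually orthogonal subspaces.

Start with $\theta_0=0$ and $z_0=e_{j_*}$, so that $K_0z_0=0$. Let $\iota_j=1$ for even $j$ and $\iota_j=0$ for odd $j$. For $j=j_*,\dots,1$, stage $j$ consists of two parts.

1. For $M$ steps, keep $z_t=e_j$ and move $\theta_t$ to $\iota_j$ in equal increments.
2. For $T_j$ steps, keep $\theta_t=\iota_j$ and put $z_{t+1}=\exp(-K_{\iota_j})z_t$. This rotates $e_j$ exactly to $e_{j-1}$.

In a final stage, raise $\theta_t$ from $0$ to $1$ in $M$ equal increments and keep it at $1$ for $m'$ more steps. Throughout this stage put $z_{t+1}=\exp(-\theta_tD_0)z_t$. The total number of steps is $T=O(N^{a'})$.

We estimate the last sum in (2.15). Each step in part 1 contributes at most $\|K_{\theta_t}e_j\|\le2\omega_j$, and part 2 contributes nothing. Each step of the final stage contributes at most $\|K_{\theta_t}-\theta_tD_0\|\le\omega_1$. The total is at most
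$$2M\sum_j\omega_j+(M+m')\omega_1=O(1/\Gamma).$$

In stage $j\ge3$ we have $z_t\in\mathrm{span}\{e_j,e_{j-1}\}$, so $[z_t]\le\omega_{j-1}\omega_{j-2}=8\omega_j^2$. The other stages last $O(\Gamma^3M)$ steps in all, and there $[z_t]\le L^{-2}$ because $\|K_0\|,\|K_1\|\le1/L$. Hence
$$\sum_t[z_t]\lesssim\sum_jT_j\omega_j^2+\Gamma^3ML^{-2}=O(1/\Gamma).$$
Finally, $N^a[z_0]+TN^{-a}=O(N^{a-2a'}+N^{a'-a})=o(1)$. Thus (2.15) holds.

Write $z_T=\exp(-XD_0)e_0$. For $t\le T-m'$, the $\mathcal H$-component of $z_t$ is $c'\exp(-X'D_0)e_0$ with $0\le c'\le1$ and $X-X'\ge m'\ge2L$. So (3.15) gives (2.14). Since $m'$ has order $N^{l/2}$, Lemma 2.6 yields (3.14).

*Step 4. The case $\gamma<\gamma_0$.* Here $\gamma=\max\{q,a/2\}<a$. We make $\beta_n$ resonate with several slow rotations. Put
$$\omega=N^{-\gamma},\qquad T=N^a/\Gamma,\qquad M=\lceil256\log N\rceil.$$
For large $N$ there are $\omega_1,\dots,\omega_M\in[\omega,2\omega]$ such that
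$$|\omega_j-\omega_{j'}|\ge\omega M^{-3}\quad(j\ne j'),\qquad\psi(t):=\frac1M\sum_{j=1}^M\cos\omega_jt\le\frac12\quad\Big(\frac{16}\omega\le|t|\le T\Big).\tag{3.16}$$

Indeed, choose them independently and uniformly. The first property fails with probability at most $1/M$. For an integer $t\in[16/\omega,N]$, the mean of $\psi(t)$ is at most $2/(\omega t)\le1/8$. Hoeffding's inequality then bounds the probability that $\psi(t)>1/4$ by $e^{-M/128}\le N^{-2}$. A union bound and $|\psi'|\le2\omega$ complete the argument.

Let $\chi(t)=(1+t/T)_+$ for $t\le0$. Starting from $t_N=0$, define backwards
$$s_n=\big(2+\tfrac12\chi(t_{n+1})\psi(t_{n+1})\big)^{-1},\qquad t_n=t_{n+1}-s_n,\tag{3.17}$$
and put $s_n=s_{N-1}$ for $n\ge N$. Then $s_n\in[2/5,2/3]$. Since $\chi\psi$ is $3\omega$-Lipschitzian for large $N$, we have $|s_{n+1}-s_n|\le\omega\le N^{-q}$. With $\delta_n=1/2$ and $\lambda_n=1$, the controls are admissible.

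Take $H_0=\mathbb C^M$, $A=\mathrm{diag}(\mathrm i\omega_j)$, $A'=0$, $x_*=M^{-1/2}(1,\dots,1)$, and $\bar x_{N'}=0$. Fix $j$, and write the $j$th coordinate of $\bar x_n$ as $M^{-1/2}\xi_n$. Then
$$\xi_{n+1}=c_n\xi_n+\alpha_n,\qquad c_n=1-s_n+\frac{s_n-\alpha_n}{1+\mathrm i\omega_j},\qquad|c_n|\le1.\tag{3.18}$$
Put $h_*=\alpha_NT/(8M)=\bar\alpha/(8\Gamma M)$. We claim that, uniformly in $j$ and $N'\le n\le N$,
$$Y_n:=e^{\mathrm i\omega_jt_n}\xi_n=h_*\big(\chi(t_n)^2+O(1/\Gamma)+o(1)\big).\tag{3.19}$$

Let $n_0$ be the last index with $t_{n_0}\le-T$. Then $N-n_0\le3T\le N/2$. For $n<n_0$ we have $s_n=1/2$, and the affine map in (3.18) fixes $\xi^*(\alpha_n)$, where
$$\xi^*(\alpha)=\frac{\alpha(1+\mathrm i\omega_j)}{\alpha+\mathrm i\omega_j/2}.$$
The function $\xi^*$ vanishes at $0$ and is $O(1/\omega)$-Lipschitzian. Since $\alpha_n$ is monotone, it follows that $|\xi_n|\lesssim\alpha_{N'}/\omega=o(h_*)$ for $n\le n_0$. This proves (3.19) in that range.

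For $n_0\le n\le N$ put $P_n=\sum_{n'=n_0}^{n-1}e^{\mathrm i\omega_jt_{n'+1}}$. By (3.17), this is a Riemann sum for an $O(\omega)$-Lipschitzian function:
$$P_n=\int_{t_{n_0}}^{t_n}\big(2+\tfrac12\chi(t)\psi(t)\big)e^{\mathrm i\omega_jt}\,dt+O(T\omega).$$
The nonoscillating part of the integrand is $\chi/(4M)$. Every other frequency has modulus at least $\omega M^{-3}$, and the coefficients of these terms have bounded sum. Integration by parts gives
$$P_n=\frac{T\chi(t_n)^2}{8M}+O\Big(\frac{M^3}\omega+T\omega\Big)=\frac T{8M}\big(\chi(t_n)^2+o(1)\big),\tag{3.20}$$
where we used $0<\gamma<a$.

Since $\omega^2\le N^{-a}$, we have $c_n':=e^{\mathrm i\omega_js_n}c_n=1+O(N^{-a})$ for $n\ge n_0$. By (3.18),
$$Y_{n+1}-\alpha_{n+1}P_{n+1}=c_n'(Y_n-\alpha_nP_n)+(c_n'-1)\alpha_nP_n+(\alpha_n-\alpha_{n+1})P_{n+1}.$$
The last two terms are $O(N^{-a}h_*)$, and there are at most $3T$ steps. Thus $|Y_n-\alpha_nP_n|\le h_*(O(1/\Gamma)+o(1))$. Also $\alpha_n=\alpha_N(1+O(1/\Gamma))$ in this range. Together with (3.20), this proves (3.19).

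Now $\|\bar u_n-\bar x_n\|\le2\omega\|\bar x_n\|=o(h_*)$. Therefore, for large $\Gamma$ and then large $N$,
$$\big|\langle x_*,\bar u_n\rangle-h_*\chi(t_n)^2\psi(t_n)\big|\le h_*/8\qquad(N'\le n\le N).$$
Take $e=x_*$, $h_0=5h_*/8$, and $h=h_*/4$. The first inequality in (2.7) holds because $\chi(0)=\psi(0)=1$. The positive parts in (2.7) are at most $2h$. By (3.16) they vanish unless $|t_n|<16/\omega$, which happens for at most $40/\omega$ indices $n<N$. So we may take $m=80/\omega$, and (3.14) follows.

*Step 5. Proof of (3.11).* If $\gamma=\gamma_0$, combine (3.12) with (3.6), which needs no condition on $\bar\alpha$.

If $\gamma<\gamma_0$, repeat the derivation of (3.19) with $M=1$ and $\omega_1=\omega$. It did not use the second property in (3.16), and it now gives $\|\bar x_N\|\gtrsim1$. Consider the normalized problem with $H=\mathbb C$, $F(x,y)=\langle Ax,y-x\rangle$, $S_i=I$, and $x_1=x_*$. Its iterates obey (2.6), so $\|x_N-\bar x_N\|=o(1)$. Hence
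$$\|x_N-y_N\|=\frac{\omega\|x_N\|}{|1+\mathrm i\omega|}\gtrsim N^{-\gamma}.\qquad\square$$

The problems in Theorem 3.2 depend on $N$. The exponent is also exact for a single problem.

**Theorem 3.3.** *In the setting of Theorem 3.2, let $\phi_n>0$ and $\phi_n\to0$. There are admissible controls with $\lambda_n\equiv1$, and one problem in a separable Hilbert space with $B=I$, $r=\mu=1$, $f\equiv x_1$, and $0\in\Omega$, such that*
$$\|u_n-S_1u_n\|\ge\phi_nn^{-\gamma/2}/\Lambda_n\quad\text{for infinitely many }n.\tag{3.21}$$

*Proof.* Use the examples for (3.13) with $i=1$ and $\lambda_n\equiv1$. For $n<N/2$ their controls take base values that do not depend on $N$. Lemma 2.5 remains valid if the controls before $N'$ are changed within the ranges stated after (2.6).

After time $N$, the controls can return to the base values in finitely many steps while obeying (C3). In Steps 3 and 4 this holds because $\sum n^{-l}$ and $\sum n^{-q}$, respectively, diverge. In Step 2 it holds because $\theta_T\le N^{1-l}<\sum_{n\ge N}n^{-l}$.

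Choose $N_1<N_2<\cdots$ so that $\phi_{N_j}\le c2^{-j}$ and each return is complete before $N_{j+1}'$. Concatenate the controls. Rescale the $j$th problem by replacing its data with
$$2^{-j}x_1,\qquad2^{-j}S_1(2^jx),\qquad4^{-j}F(2^jx,2^jy),$$
and form the Hilbert direct sum. The operators $A$ are uniformly bounded, and $\sum_j2^{-j}|\xi_j|$ is continuous and convex. So the sum of the rescaled bifunctions (2.10) satisfies (A1)–(A4). The direct sum of the mappings $S_1$ is a $k_1$-strict pseudocontraction fixing $0$, and $S_i=I$ for $i\ge2$.

The scheme acts componentwise, and its $j$th component gives (3.21) at $n=N_j$. □

**Remark 3.4.** The hypotheses of [2, Theorem 3.1] allow $q=0$. Then $\gamma/2=\min\{a,l\}/4$, and no condition on $\bar\alpha$ is needed. For $l>0$ the problem in Theorem 3.3 satisfies all those hypotheses. Thus that theorem cannot be supplemented by a residual exponent above $1/4$, even when $\delta_n$ and $\lambda_n$ are constant. The case $l=0$ shows that without (1.4) no residual bound tending to zero holds uniformly over normalized problems.

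**Remark 3.5.** Let $a=1$ and $\varkappa\bar\alpha>1$. The uniform bound $\|x_n-y_n\|=O(1/n)$ holds if and only if $l\ge3/2$ and $q\ge1$. For (1.3), the increments of order $n^{-2}$ used in [7] can therefore be relaxed to $n^{-3/2}$, and to no smaller exponent.

**Remark 3.6.** We have not determined the correct logarithmic factor in (3.12) and (3.13) when $\gamma<\gamma_0$. Nor have we determined the exact rate when $a=1$, $l>1$, $q>1/2$, and $\varkappa\bar\alpha\le1$.

## 4. Numerical Example

We evaluate the bounds for one choice of constants. The entries below are exact values, not simulation results.

**Example 4.1.** Let $B=I$, $k=\eta=r=\mu=1$, $\beta=1/5$, $\alpha_n=\min\{1/4,4/n\}$, $\tau_i=1/2$, and $k_i=\sigma_i=1-1/i$. Over all admissible controls and all problems with $R\le10/3$, the supremum of $\|u_n-S_iu_n\|$ has order
$$i\,\min\{1,\,2^{i/2}n^{-\gamma/2}\},\tag{4.1}$$
uniformly in $i$, with $\gamma/2$ as in Table 1.

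**Table 1:** The exponent $\gamma/2$ for $a=1$. An asterisk marks a lower bound that loses a factor $\log n$.

| | $l=0$ | $l=1/2$ | $l=1$ | $l=5/4$ | $l\ge3/2$ |
|---|---|---|---|---|---|
| $q\le1/2$ | $0$ | $1/8$ | $1/4$ | $1/4^*$ | $1/4^*$ |
| $q=3/4$ | $0$ | $1/8$ | $1/4$ | $3/8$ | $3/8^*$ |
| $q\ge1$ | $0$ | $1/8$ | $1/4$ | $3/8$ | $1/2$ |

*Proof.* Here $\varkappa=3/10$, $\varkappa\bar\alpha=6/5>1$, and $w_i=2^{-i}$. A normalized problem has $R=10/3$ at $p=0$. Apply (3.4) and (3.13). □

In this example, step $n$ evaluates $n$ mappings, but only the first $\gamma\log_2n+O(1)$ of them can have a guarantee better than the trivial order $i$, apart from the logarithmic factor in the starred cases.
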